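# Worst-Case Iteration Complexity of Fission-Fusion $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fission-Fusion $k$-means escapes local solutions by splitting one cluster, merging two others and rerunning Lloyd's algorithm. On $k$ well-separated balls whose centers have aspect ratio at most $\Phi$, Hong, Qian, Chen and Zhang bounded its number of iterations by $O(k\Phi^2)$. We show that this bound is tight up to a constant factor for every $\Phi$ between an absolute constant and $e^{\sqrt k}$. We also show that $e^{\Omega(k)}$ iterations can occur in fixed dimension with polynomially many samples. The lower bounds use very small balls and a worst-case initial solution, but every local solution visited is non-degenerate and every detection is correct. For $\Phi\ge\sqrt k$ and a sufficiently large sample, the slow run is forced by the method's own $\epsilon$-radius splitting rule, combined with either of its two merging rules.

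## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the mean squared distance from a data point to its closest center. Lloyd's algorithm [1] stops at a local solution, which may be poor even when the true clusters are far apart. Many heuristics therefore restart it after moving a center from a crowded region to an underserved one [2, 3].

These heuristics have a geometric justification. Qian, Zhang and Chen [4] showed that, under strong separation, local minima of the population objective consist of a few simple patterns. Apart from almost empty clusters, either one center fits several true clusters, or one or more centers fit a single true cluster. Hong, Qian, Chen and Zhang [5] turned this description into the Fission-Fusion $k$-means framework (FFkm). For the stochastic ball model, their main theorem gives a bound of $O(k\Delta_{\max}^2/\Delta_{\min}^2)$ iterations. Here $\Delta_{\max}$ and $\Delta_{\min}$ are the largest and smallest distances between true centers.

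The second factor looks like an artifact of the analysis. At most $k$ centers are misplaced, and each iteration appears to repair one of them. Indeed, the introduction of [5] summarizes the guarantee as $O(k)$ iterations.

In this paper, we show that the whole factor is necessary in the worst case, for aspect ratios up to $e^{\sqrt k}$. We construct ball models and initial solutions on which Lloyd's algorithm undoes each repair, while the objective falls by only $O(\Delta_{\min}^2/k)$ per iteration on average. With larger aspect ratios, the same two balls are separated exponentially many times. Correct detection alone therefore cannot give a bound polynomial in $k$.

## 2 Local Solutions and Correct Iterations

In the stochastic ball model, $x_1,\dots,x_n$ are drawn independently from the equal mixture of the uniform distributions on $k$ balls of radius $r$. The balls are centered at $\beta_1^\star,\dots,\beta_k^\star$, and $n_s$ is the number of samples from ball $s$. We fit $k$ centers, with objective
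$$G_n(\beta)=\frac1n\sum_{t=1}^n\min_j\|x_t-\beta_j\|^2 .$$

**The algorithm.** FFkm [5, Algorithm 1] runs Lloyd's algorithm from a given initial solution. It then repeats the following iteration as long as $G_n$ decreases; we impose no iteration budget.

1. *Fission.* Select a cluster and replace its center by the optimal 2-means centers of that cluster.
2. *Fusion.* Select two centers and replace them by their average.
3. Run Lloyd's algorithm to convergence.

The appendix of [5] analyzes a different fission, which keeps the center and adds the farthest point of its cluster. All our results hold for both versions.

**Detection subroutines.** We refer to four subroutines of [5].

- SD splits the cluster with the largest mean squared distance to its center.
- RD splits the cluster with the smallest fraction of its points within distance $\epsilon$ of its center.
- PD merges the two closest centers.
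- OI merges the center whose deletion increases $G_n$ the least with its nearest neighbor.

**Correct iterations.** Call a solution *clean* if it is a fixed point of Lloyd's algorithm with no ties and no empty clusters, and the sample of each ball either lies in one cluster or is the union of two clusters. A clean solution is a strict local minimum of $G_n$. A cluster containing several balls is *one-fit-many*, and two clusters that share a ball form a *many-fit-one* pair.

An iteration is *correct* if it starts and ends at clean solutions, splits a one-fit-many cluster and merges a many-fit-one pair. This is the most favorable situation for the framework: the predicted structure holds exactly and is detected without error.

## 3 From Upper Bounds to Lower Bounds

### 3.1 Theoretical Results

We first record the bound to be matched. Its first part is the argument of [5], and its second part is a routine variation.

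**Proposition 3.1 (Upper Bounds).** *Suppose that $\Delta_{\min}\ge30r$, that $\Delta_{\max}\le\Phi\Delta_{\min}$, and that $\frac n{2k}\le n_s\le\frac{3n}{2k}$ for all $s$. Every correct iteration strictly decreases $G_n$, and there are at most $40k\Phi^2$ consecutive correct iterations. If they all use SD, there are $O(k\log(2\Phi))$ of them.*

Our main result is the following lower bound.

**Theorem 3.2 (Main Theorem).** *There are absolute constants $c,C,k_0>0$ with the following property. For $k\ge k_0$ and $\sqrt k\le\Phi\le e^{ck}$, there are $k$ true centers in $\mathbb R^{30}$ with $\Delta_{\min}=1$ and $\Delta_{\max}\le\Phi$ for which the statement below holds.*

*Fix either PD or OI, and let $0<r\le k^{-4}$ and $n\ge k^7r^{-2}$. With probability at least $0.99$, there is an initial solution from which a run of FFkm begins with*
$$T\ \ge\ c\,k\,\Phi^2\exp\Big(-\frac{C\log^2\Phi}{k}\Big)$$
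*correct iterations. In each of them, the merged pair is the one selected by the fixed subroutine, and the split cluster minimizes the RD score for every $\epsilon\in[2r,\frac12]$. If $n\ge k^7\Phi^2r^{-2}$, that minimizer is unique.*

Take $\Phi=e^{c'k}$ for a small constant $c'>0$, with $r=k^{-4}$ and $n=k^{15}$. The theorem then gives $e^{\Omega(k)}$ correct iterations on polynomially many points.

For $\Phi\le e^{\sqrt k}$, the exponential factor is bounded below by a constant. Combining several instances also covers aspect ratios below $\sqrt k$.

**Theorem 3.3 (Tightness).** *There are absolute constants $c,k_0,\Phi_0>0$ such that the following holds for $k\ge k_0$ and $\Phi_0\le\Phi\le e^{\sqrt k}$. There is a model with $k$ balls in dimension $O(\log k)$, with $\Delta_{\min}\ge30r$ and $\Delta_{\max}\le\Phi\Delta_{\min}$, on which some run of FFkm has at least $ck\Phi^2$ consecutive correct iterations, with probability tending to one as $n\to\infty$.*

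The proofs are given in the Appendix.

### 3.2 How the Lower Bound Works

**Undoing a repair.** A small gadget has three balls $X_+,X_-,Z$ and three centers. One center fits $X_+$ and $X_-$, and the other two share $Z$. Fission and fusion give each ball its own center. During the next call to Lloyd's algorithm, auxiliary balls briefly enter these three clusters and pull their centers around. When they leave, the original defect has returned.

**Paying for it.** Lloyd's algorithm never increases the objective, so other clusters must improve. These clusters form a gear train. Their centers lie near a line, and each two consecutive centers divide a ring of balls between them. The dividing hyperplane can rotate, and each ring turns the next inner ring three times as fast as itself. The innermost ring operates the gadget, and it stops once per revolution to wait for a fission.

**Losing almost nothing.** A constant-factor loss of objective value at each ring would give only $\Phi^{a}$ iterations for some $a<2$. A ring with $2M$ positions, however, passes on all but an $O(1/M)$ fraction of what it receives. For $\Phi\le e^{\sqrt k}$ we can make these losses summable.

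## 4 Related Work and Connection

The closest lower bounds count the steps needed to reach *one* local solution. Har-Peled and Sadri [6] gave a linear lower bound for Lloyd's algorithm on the line, together with an upper bound quadratic in the spread. Arthur and Vassilvitskii [7] proved a superpolynomial lower bound, and Vattani [8] proved an exponential one in the plane. Manthey and van Rhijn [9] obtained an exponential bound for the Hartigan–Wong method on the line.

Those results do not bound the quantity studied here, because an entire call to Lloyd's algorithm belongs to a single FFkm iteration. We need a long sequence of local minima joined by correct repairs. We know of no earlier superlinear lower bound on the length of such a sequence.

We borrow from [7, 8] the idea of a hierarchy in which larger gadgets repeatedly restart smaller ones. The use of nested scales to obtain many closely spaced critical values is inspired by Whitney's example [10]. The SD bound in Proposition 3.1 is the usual geometric-decrease argument for local search; see, for example, [11].

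## 5 Discussion

**Scope.** The initial solution is chosen after the sample is drawn, and we make no claim about random initialization. The radius $r$ can be arbitrarily small, so no stronger separation assumption removes the lower bounds. Our statements about RD concern $\epsilon\in[2r,\Delta_{\min}/2]$, and do not cover the smaller adaptive default used in the experiments of [5].

**Choice of subroutine.** In a run of correct iterations, SD depends only logarithmically on $\Phi$, while RD can depend on it quadratically. The reason is that SD always selects a cluster whose repair gains an $\Omega(1/k)$ fraction of the objective. RD may return to the same small defect every time.

## 6 Conclusion

The worst-case number of consecutive correct FFkm iterations is $\Theta(k\Phi^2)$ for $\Phi_0\le\Phi\le e^{\sqrt k}$, and it can be exponential in $k$ when $\Phi$ is unrestricted. We have not determined the smallest dimension in which exponentially long runs exist.

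## Appendix A: The Instance

Set $A=10^4$. Choose absolute constants $M,K,L,w$ in this order, each sufficiently large in terms of the earlier ones, with $M$ a power of $3$ and $w$ even. Constants hidden in $O(\cdot)$ may depend on $M$ and $K$ only. The positive constants $c,C$ may depend on all four.

The instance also has integer parameters $p\ge2$, $0\le q\le p-2$ and $J\ge0$, which are chosen in Appendix B.

We write $\mathbb R^{30}$ as the orthogonal sum of an *axis* $\mathbb R$, a *transverse space* $\mathbb R^{24}$, a *gadget plane* $\mathbb R^2$ and a *label space* $\mathbb R^3$. Points are displayed as triples, with the label omitted. The *mirror image* of $(\xi,y,x)$ is $(-\xi,-y,x)$.

The transverse space is $\Pi_0\oplus\Pi_1\oplus\Pi_2\oplus E_0\oplus E_1$. Here $\Pi_j\cong\mathbb C$ is indexed modulo $3$, and $E_j\cong\mathbb R^9$ is indexed modulo $2$. We write $[u]_j$ for the complex number $u$ placed in $\Pi_j$. Extend an orthonormal basis $e_{j,0},\dots,e_{j,8}$ of $E_j$ by the rule $e_{j,l+9}=-e_{j,l}$.

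### A.1 Curves

For $0\le j\le p$, let
$$M_j=M\,3^{\min\{\lfloor j/10\rfloor,\ \lfloor(p-j)/10\rfloor,\ J\}},\qquad \delta_j=\frac\pi{M_j},\qquad w_j=w\,2^{\max\{0,\ j-p+q\}}.$$
Put $m_j=1000M_jw_j$ for $1\le j\le p$, and $m_0=m_{p+1}=\infty$. Let $\mu_j=1/m_j+1/m_{j+1}$.

For $j<p$, let $N_j=3M_j/M_{j+1}\in\{1,3,9\}$, and set $N_p=1$. Then $N_0=3$ and $\prod_{j<p}N_j=3^p$. Let $\nu_j(l)\in\{1,\dots,N_j\}$ be congruent to $-l$ modulo $N_j$.

Define $\kappa_0=w$ and
$$\lambda_j=1-\frac{(A+13/6)\delta_j}{\sqrt3},\qquad \kappa_j=\frac{\sin(3\delta_j/2)}{\lambda_j\sin(\delta_j/2)}\,\kappa_{j-1},\qquad R_j=\sqrt{\kappa_j/w_j}.$$
Thus $R_0=1$ and, for large $M$,
$$3\le\kappa_j/\kappa_{j-1}\le3e^{C\delta_j},\qquad 1.5\le R_j^2/R_{j-1}^2\le3.1.\tag{1}$$

Let $a_j=\sqrt{A\kappa_j/\mu_j}$. For $1\le j\le p$ and integers $l,t$, define
$$b_j=\frac{\kappa_{j-1}m_j}{a_{j-1}},\qquad f_j(l)=\Big(\frac{\kappa_j\sin(\delta_j/2)}{\mu_j}\cdot\frac{\nu_j(l)\delta_j}2\Big)^{1/2}e_{j,l},$$
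$$\gamma_j(t)=[a_je^{it\delta_j}]_j-[b_je^{i(3t\delta_j+\pi/3)}]_{j-1}+\sum_{l=t-9}^{t-1}f_j(l).$$

For $j=0$, let
$$A_0=\frac{\sin(\pi/3)}{\sin(\delta_0/2)},\qquad \rho=\sin\Big(\frac\pi3+\frac{5\delta_0}2\Big)-\sin\frac\pi3,\qquad b_0=\sqrt{\frac{(A_0-A)\kappa_0}{\mu_0}}.$$
Let $\chi(t)=1$ if $t\equiv1,\dots,M\pmod{2M}$, and $\chi(t)=-1$ otherwise. Define
$$\gamma_0(t)=[a_0e^{it\delta_0}]_0+[b_0e^{it\delta_0}]_2+\chi(t)\Big(\frac{\kappa_0\sin(\delta_0/2)\,\rho}{\mu_0}\Big)^{1/2}e_{0,0}.$$

Each $\gamma_j$ has constant norm. Since $M_j/9$ is odd, $\gamma_j(t+M_j)=-\gamma_j(t)$. Hence the vectors $v_j(t)=(\gamma_j(t+1)-\gamma_j(t))/(2w_j)$ satisfy
$$v_j(t+M_j)=-v_j(t),\qquad w_j\sum_{l=t-M_j}^{t-1}v_j(l)=\gamma_j(t).\tag{2}$$

A *state* is an integer vector $(t_0,\dots,t_p)$ with $t_p=1$ whose *slacks* $\sigma_j=N_jt_{j+1}-t_j$ lie in $\{0,\dots,N_j\}$ for all $j<p$. In a given state, put $\phi_j=\pi/3+\sigma_j\delta_j$, $h_0=0$, and
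$$h_j=\frac{\gamma_{j-1}(t_{j-1})-\gamma_j(t_j)}{m_j}\qquad(1\le j\le p).$$
The definitions give $\|v_j\|,\|h_j\|=O(R_j)$, and $\|h_1\|\le1$ for large $M$.

The curves $\gamma_{j-1}$ and $\gamma_j$ have only the plane $\Pi_{j-1}$ in common. So there is a number $Q_j$, independent of the state, such that
$$\big|\|h_j\|^2-Q_j\big|=\frac{2\kappa_{j-1}}{m_j}\Big|\cos\phi_{j-1}-\frac12\Big|\le\frac{6\kappa_{j-1}\delta_j}{m_j}.\tag{3}$$

### A.2 True Centers

Let $z_1=L$ and $z_{j+1}=z_j+2LR_j$. Set $\zeta_0=0$. For $1\le j<p$, define $\zeta_j$ by
$$(\zeta_j-z_j)^2+Q_j=(\zeta_j-z_{j+1})^2+Q_{j+1}.\tag{4}$$
Then $\zeta_j=(z_j+z_{j+1})/2+O(R_j)$.

Among the fitted centers there will be $2p$ *hubs*, numbered $\pm1,\dots,\pm p$. We now list sites, each with a multiplicity, which is one unless stated otherwise. The list is then closed under mirror images, and hub $-j$ owns the mirror images of the sites of hub $j$.

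**Rings.** For $0\le j<p$, ring $j$ consists of the $2M_j$ sites $(\zeta_j,v_j(l),0)$, each of multiplicity $w_j$. In a given state, hub $j+1$ owns those with $t_j-M_j\le l<t_j$. Hub $j$ owns the others, or hub $-1$ if $j=0$. Ring $0$ is its own mirror image.

**Gadget.** Let $o=(\sqrt2L,0)$, and identify $x\in\mathbb R^2$ with the point $(0,0,o+x)$. There are sites at $X_\pm=(0,\pm12)$ and $Z=(10,0)$.

There are also five *helpers* $H\in\mathbb R^2$, each with a time $\tau_H$:

| $H$ | $U_\pm=(9,\pm12)$ | $V=(-5,0)$ | $W_\pm=(18,\pm3)$ |
|---|---|---|---|
| $\tau_H$ | $3/4$ | $3/2$ | $2$ |

Helper $H$ consists of the site $(\xi_H,y_H,o+H)$ and its mirror image, where
$$y_H=-\frac{Km_1}{2b_0}[e^{i\tau_H\delta_0}]_2,\qquad L^2-2L\xi_H+\|o+H\|^2=100-K\cos\frac{3\delta_0}4 .$$
The vector $y_H$ does not depend on $L$ or $w$, and $\xi_H=1.5L+O(1)$. We write $y_U$ for $y_{U_+}=y_{U_-}$.

A helper is either *held*, meaning that hubs $1$ and $-1$ own one of its sites each, or *released* to a single center in the gadget. A released helper contributes to that center's centroid like a mass $2$ at $H$.

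**Markers.** The *nominal position* of hub $j\ge2$ is $(z_j,h_j,0)$. That of hub $1$ is $(z_1,\,h_1+\frac{3y_U}{2m_1},\,0)$. It depends only on $t_j\bmod 2M_j$ and $\sigma_{j-1}$. Place a *marker* at each of these $2M_j(N_{j-1}+1)$ positions, owned by hub $j$.

**Ballast.** Hub $j$ owns one further site. Its multiplicity and location are chosen so that, when all helpers are held, the hub has total multiplicity $m_j$ and its centroid is the nominal position. By (2), one location works for all states; for $j=p$ we use that $t_p$ is fixed.

The ballast has multiplicity at least $0.99m_j$, and the two half rings have total multiplicity at most $0.004m_j$. Therefore the ballast lies within $0.01LR_j+O(R_j)$ of $(z_j,0,0)$.

**Labels.** Replace each ring or ballast site by as many true centers as its multiplicity. Give them nonzero labels in $\mathbb Z^3$ that sum to zero at each site, and never reuse a label. This can be done with antipodal pairs, plus one triple for each of the two odd multiplicities, which are the ballasts of hubs $\pm1$. All other sites become true centers with label zero.

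Let $k'$ be the number of true centers so far. We will ensure $k'\le k/200$, so labels of norm at most $Ck^{1/3}$ suffice.

**Parking balls.** The other $k-k'$ true centers form a subset of a translate of the label lattice. Choose $D_0=C(R_p+k^{1/3})\ge R_p$ to bound both the diameter of this subset and that of the first $k'$ centers. Place the two sets at a distance between $2D_0$ and $5D_0$ from each other.

### A.3 The Ideal Process

A *configuration* has $k$ fitted centers:

- the $2p$ hubs, at the centroids of what they own in some state and for some set $\mathcal R$ of released helpers;
- three gadget centers $x\in\mathbb R^2$ with $\|x\|\le30$;
- one center at each parking ball, and a second center at $k'-2p-3$ of them.

For every $\mathcal R$, hub $1$ is within $O(L/w)$ of $(z_1,h_1,0)$. The hubs $j\ge2$ are at their nominal positions.

An *ideal step* is a Lloyd step in which each ball is replaced by a unit mass at its center. A mass with two nearest centers is shared equally between them. In the ideal process, fission and fusion are also applied to these masses.

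Give hubs $\pm j$ the *scale* $S=R_j$, and give all other centers the scale $S=1$. We call an ideal step *robust* if
$$\|x-\beta'\|-\|x-\beta\|\ge ck^{-3}\max\{S(\beta),S(\beta')\}\tag{5}$$
whenever $\beta$ is nearest to a true center $x$ and $\beta'$ is another fitted center. The only exception allowed is that $\beta$ and $\beta'$ share $Z$ or a parking ball.

For an integer $\ell\ge0$, an *$\ell$-th rest configuration* is a fixed point of the ideal step with $t_0=2M\ell$, $\sigma_0=3$, $\mathcal R=\emptyset$, and gadget centers $(0,0),Z,Z$.

## Appendix B: Proof for Theorem 3.2

**Proof.** We use Lemmas B.1 and B.5 below.

*Parameters.* Let $\alpha=1/(400C_1)$, with $C_1$ from Lemma B.1. Take the largest $q$ with $2^q\le\alpha k$. Given $p\le\alpha k$, take the largest $J$ with $p3^J\le\alpha k$. Then $k'\le k/200$, and Lemma B.1 gives a constant $C_2\ge1$ with
$$\frac{\Delta_{\max}^2}{\Delta_{\min}^2}\le C_2\big(k^{2/3}+\Lambda(p)\big),\qquad\Lambda(p)=\frac{3^pe^{C_2p^2/k}}k .$$

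Choose the largest $p$ with $2C_2\Lambda(p)\le\Phi^2$. Since $\Lambda(q+2)\le Ck^{0.6}$ and $\Phi^2\ge k$, we have $p\ge q+2$ for large $k$. Since $3^p\le k\Phi^2\le\Phi^4$, we have $p\le4\log\Phi$. This is at most $\alpha k$ if the constant $c$ of the theorem is small. So the instance is well defined, and its aspect ratio is at most $\Phi$.

By maximality of $p$,
$$T:=\Big\lfloor\frac{3^p}{2M}\Big\rfloor\ge ck\Phi^2\exp\Big(-\frac{C\log^2\Phi}k\Big).$$
By parity, $2MT<3^p$. Lemma B.5 therefore gives an ideal run through rest configurations $0,1,\dots,T$, all of whose steps are robust.

Now rescale so that $\Delta_{\min}=1$. By Lemma B.1, this changes lengths by a factor between two positive absolute constants.

*Sampling.* Let $\eta=r/k^2$, or $\eta=r/(k^2\Phi)$ if the stronger assumption on $n$ holds. In both cases $n\ge k^3/\eta^2$. Let $\mathcal E$ be the event that:

- $|n_s-n/k|\le\eta n/k$ for all $s$;
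- the sample mean of each ball is within $\eta$ of its true center;
- ball $Z$ contains samples whose second gadget coordinate is above $r/2$, and samples for which it is below $-r/2$.

By Chernoff's bound, the first condition fails with probability at most $2ke^{-k^2/3}$. Given the first, the second fails with probability at most $2r^2/k$, by Chebyshev's inequality. The third then fails with probability at most $2e^{-cn/k}$. Hence $\mathbb P(\mathcal E)\ge0.999$ for large $k$.

*The sampled run follows the ideal run.* Assume $\mathcal E$, and start from the initial configuration of Lemma B.5. In each ball with two centers, place them at a Lloyd fixed point of that ball's sample with two nonempty clusters.

Consider a cluster made of whole balls whose true centers have diameter $D$. Its sample centroid is within $3\eta D+\eta$ of its ideal centroid, and $D\le CkS$ for a cluster of scale $S$. A center that lies in a shared ball, is produced by fusion, or is added at a sample point is within $r$ of its ideal position.

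All these errors are at most $Ck^{-4}S$, and every sample is within $r$ of its true center. By (5) and induction, every sample is assigned as its true center is in the ideal run, apart from the choice between two centers that share a ball.

The only new sharing occurs in step 5 of Lemma B.5. The two centers involved are then within $C\eta$ of their ideal positions, which are symmetric under negating the second gadget coordinate. For the samples in the last condition of $\mathcal E$, the ideal squared distances to these two centers differ by at least $cr$, which exceeds the error $C\eta$. So both centers receive samples.

From then on, they perform Lloyd's algorithm on ball $Z$ alone. Neither cluster becomes empty, because the two centroids are distinct and each cluster has a point strictly closer to its own centroid. Almost surely, no ties occur at the resulting fixed point.

Thus each call to Lloyd's algorithm ends at a clean solution. We obtain $T$ correct iterations, each of which splits $\{X_+,X_-\}$ and merges the pair in $Z$. Here optimal 2-means separates the two balls, since it must place a center near each. By Proposition 3.1, the stopping rule is not triggered.

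*The fusion subroutine.* For two centers that share a ball, define their *score* as their distance in the case of PD. In the case of OI, define it as the smaller of their two deletion costs, which is at most $6r^2/k$.

After fission, any two centers that do not share a ball are at distance at least $c$. Every center outside the sharing pairs is strictly nearest to some whole ball. By (5), deleting it costs at least $ck^{-7}>6r^2/k$. So both subroutines choose the sharing pair of least score.

Let $Y_s$ be the largest score among the Lloyd fixed points of the sample of ball $s$ with two nonempty clusters, and let $Y_s=0$ if $n_s<2$. These variables are exchangeable, and on $\mathcal E$ they are almost surely distinct. Rank $Z$ together with the parking balls. The probability that $\mathcal E$ holds and $Y_Z$ is among the $k'$ largest values is at most $k'/(k-k'+1)\le1/199$.

Outside this event, put the second parking centers in the parking balls with the largest $Y_s$, at fixed points attaining $Y_s$. These pairs never move, and their scores exceed $Y_Z$. The subroutine therefore selects the pair in $Z$ every time. The total failure probability is below $0.01$.

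*The fission subroutine.* After rescaling, every sample of $X_\pm$ is at distance at least $12/16-2r>1/2$ from the center of its cluster. This cluster has RD score zero.

Every cluster contained in one ball has score one, since $\epsilon\ge2r$. In a rest configuration, each hub sits at one of its markers. Under the stronger assumption on $n$, the sampled hub is within $3\eta\Phi+\eta\le r$ of that marker, so its RD score is positive. In that case the minimizer is unique. ∎

**Lemma B.1 (Size).** *For an absolute constant $C_1\ge1$, we have $k'\le C_1(p3^J+2^q)$. If $k'\le k/200$, then*
$$c\le\Delta_{\min}<16,\qquad\Delta_{\max}^2\le C\big(k^{2/3}+3^p2^{-q}\exp(Cp3^{-J})\big).$$

**Proof.** We have $k'=3+2\sum_{j=1}^p m_j$. The terms with $j\le p-q$ total at most $Cp3^J$. The remaining terms total at most $C\sum_{l\ge0}2^{q-l}3^{l/10}\le C2^q$.

Next, $\sum_j\delta_j\le C(1+p3^{-J})$, so (1) gives $R_p^2\le C3^p2^{-q}\exp(Cp3^{-J})$. Also $z_p\le CR_p$ by (1). This justifies the choice of $D_0$ and bounds $\Delta_{\max}$.

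A true center with a nonzero label is at distance at least $1$ from all the others. Among the remaining pairs, only two markers of the same hub need attention. If they have different $t_j\bmod2M_j$, compare their $\Pi_j$ components. Otherwise, compare their $\Pi_{j-1}$ components. In both cases their distance is at least $cR_jM_j^{-3/2}$. This is bounded below, because $R_j^2\ge1.5^j$ and $M_j^3\le M^3\,3^{0.3j}$.

Finally, $\|X_+-Z\|<16$. ∎

**Lemma B.2 (Locality).** *In every configuration, an ideal step makes the following assignments.*

- *Markers and ballast go to their own hub.*
- *Ring sites go to one of the two adjacent hubs.*
- *The sites $X_\pm$ and $Z$ go to gadget centers.*
- *A helper site goes to a gadget center or to the hub $\pm1$ on its own side.*
- *Parking balls go to their own centers.*

*Inequality (5) holds for every center $\beta'$ excluded by this list.*

**Proof.** The comparisons involving parking balls or parking centers follow from their placement. For the others, first ignore labels.

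A marker or ballast of hub $j$ is within $0.01LR_j+O(R_j)$ of that hub. A site of ring $j$ is within $LR_j+O(R_j)$ of both adjacent hubs, and its axis coordinate is within $O(R_j)$ of their midpoint. Recall that $z_1=L$, that $z_{j+1}-z_j=2LR_j$, and that $R_j\le2R_{j-1}$.

For large $L$, every excluded center is therefore farther from such a site by at least $\max\{S,S'\}$, where $S,S'$ are the scales of the nearest and the excluded center. This follows from the axis coordinate alone, except when ring $0$ is compared with a gadget center. That center is at distance at least $\sqrt2L-O(1)$, so the same conclusion holds.

The sites $X_\pm$ and $Z$ are within $O(1)$ of the gadget centers, and at distance at least $z_j-O(1)$ from hubs $\pm j$.

A helper site on the positive side is within $1.5L+O(1)$ of the gadget centers. An excluded hub has nominal axis coordinate $z\le-L$ or $z\ge3L$. Its distance from the helper site is at least
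$$\sqrt{(z-1.5L)^2+2L^2}-O(1)\ge1.5L+|z|/10-O(1).$$
In these cases the gap is again at least $\max\{S,S'\}$.

Hubs and gadget centers have label zero. Restoring the label of $x$ thus adds the same quantity, at most $Ck^{2/3}$, to both squared distances. This reduces the gap by a factor of at most $Ck^{1/3}$. ∎

**Lemma B.3 (Forces).** *In any state, for $0\le j<p$ and $0\le l<M_j$, let*
$$F_j(l)=\frac{\langle v_j(t_j+l),\,h_{j+1}-h_j\rangle}{R_j^2\sin(\delta_j/2)} .$$
*Call ring $j$ ready if $\sigma_j\ge1$ and either $j=0$ or $\sigma_{j-1}=0$.*

*Then $F_j(l)\le-\delta_j/20$, unless $l=0$ and the ring is ready. For a ready ring, $F_j(0)\ge\delta_j/20$, except that $F_0(0)=0$ when $M$ divides $t_0$.*

**Proof.** Write $\delta=\delta_j$ and $\psi=(l+\frac12)\delta\in[\delta/2,\pi-\delta/2]$. In this proof, implied constants depend only on $A$.

Suppose first that $j\ge1$. The components of $w_jv_j(t_j+l)$ in $\Pi_j$, $\Pi_{j-1}$ and $E_j$ are
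$$i\sin(\delta/2)\,a_je^{i(t_j\delta+\psi)},\qquad-i\sin(3\delta/2)\,b_je^{i(3t_j\delta+3\psi+\pi/3)},\qquad f_j(t_j+l).$$
Moreover,
$$h_{j+1}-h_j=\mu_j\gamma_j(t_j)-\frac{\gamma_{j+1}(t_{j+1})}{m_{j+1}}-\frac{\gamma_{j-1}(t_{j-1})}{m_j}.$$
Take inner products, using $\langle ie^{ia},e^{ib}\rangle=\sin(b-a)$ and $3t_{j+1}\delta_{j+1}+\pi/3-t_j\delta_j=\phi_j$. This gives
$$F_j(l)=-A\sin\psi+\sin(\phi_j-\psi)-\lambda_j\sin(\phi_{j-1}+3\psi)-\lambda_jB\sin3\psi\pm\frac\delta2\nu_j(t_j+l).$$
The last sign is negative for $l=0$. Here $B=\mu_j\mu_{j-1}m_j^2/A$. Since $m_j/m_{j+1}\le3$ and $m_j/m_{j-1}\le6$, we have $0\le B\le28/A$.

Rearranging,
$$F_j(l)=\omega\cos\psi-D(\psi)\sin\psi\pm\frac\delta2\nu_j(t_j+l),$$
where
$$\omega=\sin\phi_j-\lambda_j\sin\phi_{j-1}=\frac\delta2\Big(\sigma_j-\sigma_{j-1}\frac{\delta_{j-1}}\delta+A+\frac{13}6\Big)+O(\delta^2),$$
$$D(\psi)=A+\cos\phi_j+\lambda_j\big[\cos\phi_{j-1}+2\cos(\phi_{j-1}+2\psi)+B(1+2\cos2\psi)\big].$$
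We have $0<\omega\le(A+12)\delta/2$ and $D(\psi)\ge A-3$.

If $\psi\ge\pi/2$, then
$$F_j(l)\le-(A-3)\sin(\delta/2)+9\delta/2<-\delta.$$
If $3\delta/2\le\psi\le\pi/2$, then
$$F_j(l)\le(A+21)\delta/2-(A-3)\sin(3\delta/2)<-\delta.$$

It remains to treat $l=0$. Since $D(\delta/2)=A+2+3B+O(\delta)$,
$$F_j(0)=\frac\delta2\Big(\sigma_j-\nu_j(t_j)-\sigma_{j-1}\frac{\delta_{j-1}}\delta+\frac16-3B\Big)+O(\delta^2).$$
If $\sigma_j\ge1$, then $\sigma_j=\nu_j(t_j)$. Otherwise $\sigma_j-\nu_j(t_j)\le-1$. Also $\delta_{j-1}/\delta\ge1/3$. So the bracket is at least $0.15$ for a ready ring, and at most $-1/6$ for any other ring. This proves the claim for $j\ge1$.

For $j=0$, the same computation gives
$$F_0(l)=\sin\phi_0\cos\psi-(A_0+\cos\phi_0)\sin\psi-\rho\,\mathbf 1\{M\mid t_0+l\}.$$
For $l\ge1$, the same two ranges of $\psi$ show that $F_0(l)\le-\sin(\pi/3)$. For $l=0$,
$$F_0(0)=\sin\big(\tfrac\pi3+(\sigma_0-\tfrac12)\delta\big)-\sin\tfrac\pi3-\rho\,\mathbf 1\{M\mid t_0\}.$$
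If $M\mid t_0$, then $\sigma_0\in\{0,3\}$. The claim now follows from the definition of $\rho$. ∎

We say that ring $j$ *advances* if its ownership changes as $t_j\mapsto t_j+1$.

**Lemma B.4 (One Step).** *Consider a configuration in which $\mathcal R\subseteq\{U_+,U_-\}$ if $t_0\equiv0\pmod{2M}$, and $\mathcal R=\emptyset$ if $t_0\equiv M\pmod{2M}$. An ideal step acts as follows.*

1. *Each ready ring advances, and every other ring is unchanged. The one exception is that, when $t_0\equiv0\pmod{2M}$, ring $0$ is unchanged unless both $U_+$ and $U_-$ are released. All these comparisons satisfy (5), and the result is again a state.*
2. *For the positive site of a helper $H$, the squared distance to hub $1$ minus the squared distance to a gadget center $x$ is within $2$ of $\Theta_H-\|H-x\|^2$, where*
$$\Theta_H=100+K\big[\cos((t_0-\tau_H)\delta_0)-\cos(3\delta_0/4)\big].$$

**Proof.** Let $j\ge1$, and consider a site $(\zeta_j,v,0)$. By (4), its squared distance to $(z_j,h_j,0)$ minus its squared distance to $(z_{j+1},h_{j+1},0)$ equals
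$$2\langle v,h_{j+1}-h_j\rangle+(\|h_j\|^2-Q_j)-(\|h_{j+1}\|^2-Q_{j+1}).$$

Every site of the ring has $v=\pm v_j(t_j+l)$ for some $0\le l<M_j$. By Lemma B.3, the first term has absolute value at least $0.049R_j^2\delta_j^2$. By (3), the other two terms together have absolute value at most
$$60\kappa_j\delta_j/m_j\le0.02R_j^2\delta_j^2.$$
For $j=1$, using the actual position of hub $1$ adds an error $O(L^2/w)$, which is negligible for large $w$.

So the sign of $F_j(l)$ decides both sites $\pm v_j(t_j+l)$. If the ring is ready, exactly the two sites with $l=0$ exchange owners. Otherwise nothing moves. The gap in squared distance is at least $cR_j^2k^{-2}$, and both distances are at most $CkR_j$. This gives (5).

Hubs $1$ and $-1$ are mirror images. A site $(0,v,0)$ of ring $0$ therefore prefers hub $1$ exactly when
$$\Big\langle v,\ m_1h_1+\frac32y_U-\sum_{H\in\mathcal R}y_H\Big\rangle>0.$$
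The vectors $v$, $h_1$ and $y_H$ do not depend on $w$, while $m_1=1000Mw$. For large $w$, the first term decides the sign whenever $F_0(l)\ne0$.

In the remaining case, the ring is ready, $l=0$ and $M\mid t_0$. Here $\langle v_0(0),y_U\rangle$ is a negative multiple of $\sin(\delta_0/4)$.

- At $t_0\equiv0$, the coefficient of $y_U$ is $3/2-|\mathcal R|$. The ring advances exactly when $|\mathcal R|=2$.
- At $t_0\equiv M$, we have $v_0(M)=-v_0(0)$ and $\mathcal R=\emptyset$. The ring advances.

All gaps in squared distance for ring $0$ are bounded below by a positive constant, so (5) holds.

The slack $\sigma_j$ decreases only when it is positive. It increases, by $N_j$, only when it is zero. Hence the result is a state.

For the second assertion, the difference of squared distances is
$$L^2-2L\xi_H+\|o+H\|^2-2\langle y_H,h_1\rangle+\|h_1\|^2-\|H-x\|^2+O(L^2/w).$$
Since $\gamma_1$ has no component in $\Pi_2$, we have $-2\langle y_H,h_1\rangle=K\cos((t_0-\tau_H)\delta_0)$. The claim follows from the definition of $\xi_H$ and the bound $\|h_1\|\le1$. ∎

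**Lemma B.5 (Cycle).** *Start with $t_0=\dots=t_{p-1}=0$, all helpers held, and gadget centers $(0,0),Z,Z$. Ideal steps lead to a $0$-th rest configuration.*

*Suppose that $2M(\ell+1)<3^p$. In an $\ell$-th rest configuration, split $\{X_+,X_-\}$ and merge the two centers at $Z$. Ideal steps then lead to an $(\ell+1)$-th rest configuration. All the steps in both assertions are robust.*

**Proof.** Read $t_0$ modulo $2M$. For large $K$, the thresholds of Lemma B.4 behave as follows.

- $\Theta_{U_\pm}=100$ at $t_0\equiv0$, and $\Theta_{U_\pm}>300$ at $t_0\equiv1$.
- $\Theta_V>300$ at $t_0\equiv1,2$.
- $\Theta_{W_\pm}>300$ at $t_0\equiv2$.
- In all other cases, $\Theta_H<-10$.

*Coming to rest.* Suppose that the gadget centers are $(0,0),Z,Z$ and that $\mathcal R=\emptyset$. The squared distances from $U_\pm$ to these centers are $225$ and $145$, so no helper is released unless $t_0\equiv1,2$. The sites $X_\pm$ stay with $(0,0)$, because $144<244$.

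If $t_0\not\equiv1,2$, the gadget therefore remains unchanged, and ring $0$ cannot advance beyond a multiple of $2M$. The $t_j$ are nondecreasing and bounded, so a fixed point is reached.

If $t_0<3^p$ at this fixed point, some slack is positive, since zero slacks would give $t_0=\prod_{j<p}N_j=3^p$. The least $j$ with $\sigma_j\ge1$ gives a ready ring. As nothing moves, this must be ring $0$, with $t_0\equiv0$ and hence $\sigma_0=3$. So the fixed point is a rest configuration. This proves the first assertion.

*The cycle.* After a 2-means fission and the fusion, the gadget centers are $X_+,X_-,Z$. The next five steps are as follows, where each helper has mass $2$.

| Step | $t_0$ before | Gadget centers before | Their clusters after |
|---|---|---|---|
| 1 | 0 | $X_\pm$; $Z$ | $\{X_\pm,U_\pm\}$; $\{Z\}$ |
| 2 | 0 | $(6,\pm12)$; $Z$ | $\{X_\pm,U_\pm\}$; $\{Z\}$ |
| 3 | 1 | $(6,\pm12)$; $Z$ | $\{X_\pm,U_\pm\}$; $\{Z,V\}$ |
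| 4 | 2 | $(6,\pm12)$; $(0,0)$ | $\{X_\pm,W_\pm\}$; $\{Z,V\}$ |
| 5 | 3 | $(12,\pm6)$; $(0,0)$ | half of $Z$ each; $\{X_+,X_-\}$ |

We verify the table by comparing squared distances in the gadget plane.

In step 1, $U_\pm$ are released because $81<98$. Ring $0$ then advances in steps 2, 3 and 4, using its three units of slack.

In step 3, $V$ is released and chooses $Z$, because $225<265$.

In step 4, $U_\pm$ return to the hubs. The helpers $W_\pm$ choose $(6,\pm12)$, because $225<\min\{333,369\}$. The site $Z$ stays with $(0,0)$, because $100<160$, and so does $V$. The sites $X_\pm$ stay with their centers, because $36<144$.

In step 5, all helpers return to the hubs. The sites $X_\pm$ choose $(0,0)$, because $144<180$. The site $Z$ is shared by $(12,\pm6)$, because $40<100$.

The gadget centers are now $(0,0),Z,Z$ again, with $\mathcal R=\emptyset$ and $t_0\in\{2M\ell+3,\,2M\ell+4\}$. By the first part of the proof, the process comes to rest at $t_0=2M(\ell+1)$.

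With the farthest-point fission, we may assume by symmetry that the initial gadget centers are $X_+,(0,0),Z$. The first step releases only $U_+$ and gives the centers $(6,12),X_-,Z$. The second step releases $U_-$ and leaves ring $0$ unchanged. We have then reached step 2 of the table.

Apart from the sharing of $Z$, every gadget or helper comparison has a gap of at least $1$ in squared distance, at distances bounded by a constant. Together with Lemmas B.2 and B.4, this shows that all steps are robust. ∎

## Appendix C: Proofs for Theorem 3.3 and Proposition 3.1

**Proof of Theorem 3.3.** Take $r=k^{-4}$ and $\eta=r/k^2$. In Appendix B, the existence of the correct iterations used only the event $\mathcal E$. Its probability tends to one as $n\to\infty$, in any dimension. This settles the range $\sqrt k\le\Phi\le e^{\sqrt k}$.

Now let $\Phi_0\le\Phi<\sqrt k$, and put $k_1=\lfloor\Phi^2/200\rfloor$. Write $k$ as a sum of integers in $[k_1,2k_1]$. For each summand, build an instance with that many balls, with $\Delta_{\min}=1$ and with aspect ratio bound $\Phi/10$. For large $\Phi_0$, we have $\sqrt{2k_1}\le\Phi/10\le e^{\sqrt{k_1}}$. So each of these blocks supports at least $ck_1\Phi^2$ correct iterations.

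In $O(\log k)$ additional dimensions, choose one point for each block, with pairwise distances in $[0.3\Phi,0.6\Phi]$. Such points exist by the standard packing bound on a sphere. Translate one true center of each block to its point. The resulting model has $\Delta_{\min}=1$ and $\Delta_{\max}\le\Phi$.

Every sample is closer to all centers of its own block than to any other center. The blocks therefore evolve independently under Lloyd's algorithm. Running them one after another gives at least $ck\Phi^2$ correct iterations. ∎

**Proof of Proposition 3.1.** Let $x_0$ be the point of the selected cluster farthest from its center, at distance $\varrho$. The cluster contains two balls, so $\varrho\ge\Delta_{\min}/2-r\ge14r$.

Adding a center at $x_0$ lowers the contribution of its ball to $G_n$ by at least $((\varrho-2r)^2-4r^2)/(2k)$. Optimal 2-means gains at least as much on the cluster. The merged center lies in the shared ball, so fusion costs at most $6r^2/k$. Lloyd's algorithm does not increase $G_n$. Each correct iteration therefore lowers $G_n$ by at least
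$$\frac{\varrho(\varrho-4r)}{2k}-\frac{6r^2}k\ \ge\ \frac{\varrho^2}{4k}\ \ge\ \frac{\Delta_{\min}^2}{20k}.$$
A clean solution has $G_n\le(\Delta_{\max}+2r)^2\le2\Delta_{\max}^2$. This gives the bound $40k\Phi^2$.

Under SD, $G_n$ is at most the mean squared distance in the selected cluster, and hence at most $\varrho^2$. Each iteration then multiplies $G_n$ by at most $1-1/(4k)$. After $\lceil4k\log(2\Phi^2)\rceil$ iterations we have $G_n\le\Delta_{\min}^2$, and at most $20k$ further correct iterations are possible. ∎
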